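# A Randomized Version of Orlin's Algorithm for Linear Programs with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin's dual version of Tardos's algorithm solves min(cx: Ax ≥ b, x ≥ 0), with m constraints and n ≤ m variables, by way of $O(m^2)$ approximated problems. We show that an expected $O(n\log^3 m)$ problems with an approximated right hand side and exact costs suffice. Each has $O(n^2\log m)$ constraints and is handled by a single run of a cutting plane method. Given a bound κ on the coefficients of the simplex tableaus of A, the algorithm finds exact primal and dual solutions for arbitrary real b and c. Its expected number of real arithmetic operations, square roots included, is at most the smaller of $\tilde O(mn^2+n^5\log\kappa)$ and $\tilde O(m^{1.53}n^2\log\kappa)$. If each row of A has a bounded number of nonzeros, it is $\tilde O(mn+(n^{3.53}+n^2\min(m,n^2))\log\kappa)$.

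**Subject Classification:** Linear programming; randomized algorithms; circuit imbalance.

## Introduction

Tardos [1986] proved that the number of arithmetic operations needed to solve a linear program can be bounded by a polynomial in the size of the constraint matrix alone. Orlin [1986] gave a dual version for min(cx: Ax ≥ b, x ≥ 0), where A is an integral m × n matrix with n ≤ m and entries of magnitude at most $A_{max}$. It rounds b, solves the rounded problem, and discards at least one constraint with a large slack. There are up to m such iterations, and each needs up to m linear programs to cope with c. Orlin's bound is $O(m^{6.5}\log(m+A_{max}+1))$ operations.

Later work allows real A and uses the circuit imbalance, that is, the largest magnitude of a coefficient in any simplex tableau. Let κ ≥ 2 be an upper bound on it. For integral A one may take $\log\kappa=O(n\log(2nA_{max}))$. Vavasis and Ye [1996] gave an interior point method that is polynomial in m and log κ. It was improved by Dadush, Huiberts, Natura and Végh [2020]; see also Dadush, Ma, Natura and Végh [2026].

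The best bound of this kind that we know in the literature comes from Dadush, Natura and Végh [2020]. In our notation, they make O(mn) calls to an approximate solver. With the solver of Jiang, Kyng and Zöcklein [2026], this takes $nm^{\omega+1+o(1)}\log\kappa$ operations, where ω is the exponent of matrix multiplication. When m is much larger than n, one may first apply the reduction of Clarkson [1995] to $\tilde O(n)$ programs with $O(n^2)$ constraints each. If every approximate solve is then charged at the rate of van den Brand et al. [2021], the total is $\tilde O(mn^2+n^7\log\kappa)$. Throughout, $\tilde O$ hides factors polynomial in log m.

The algorithm below takes an expected

$$\tilde O\big(mnz+n^2S\log\kappa\big),\qquad S=\min\big(n^{1.53}+zM,\ M^{1.53}\big),\qquad M=\min(m,n^2)$$

operations, where z is the largest number of nonzeros in a row of A. This has the following consequences.

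* For every A the bound is $\tilde O(m^{1.53}n^2\log\kappa)$. Up to logarithms, this is below $nm^{\omega+1}\log\kappa$ by a factor of at least $m^{0.47}$, whatever the value of ω.
* For every A the bound is also $\tilde O(mn^2+n^5\log\kappa)$. The first term is as in Clarkson's method, and the second is smaller by $n^2$.
* For bounded z the bound is at most $\tilde O(mn+n^4\log\kappa)$, and also at most $\tilde O((mn^2+n^{3.53})\log\kappa)$.
* For integral A, Orlin's bound becomes the smaller of $\tilde O(m^{4.53}\log(2A_{max}))$ and $\tilde O(mn^2+n^6\log(2A_{max}))$.

These gains have a price. The algorithm is randomized, although its answer is always correct, and it needs κ as an input. We count operations on real numbers: the four basic operations, comparisons, square roots, and the drawing of a uniformly random integer from a given range. We make no claim about bit lengths.

A strongly polynomial algorithm for all linear programs has recently been announced by OpenAI. Li, Tang and Fang [2026] describe it and report an improvement to $O(nm^2+m^{50})$ operations. That bound is free of κ, but is smaller than ours only when log κ exceeds a large power of m.

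We keep the plan of Tardos and Orlin, which is to approximate and then discard, and we change it in three ways. First, b is approximated around the vertex of a random basis, so that a round can discard a fraction $1/\tilde O(n)$ of the constraints rather than one. This use of a random basis resembles information set decoding (Prange [1962]). Second, the discarding is merged with Clarkson's reweighting under one potential function, so that the numbers of rounds of the two methods add rather than multiply. Third, the exact cost vector is handled by one cutting plane run, which goes on without restarting when it identifies a tight constraint.

The third change draws on several sources. Cutting plane methods with a nearly linear number of cuts are due to Vaidya [1996] and Atkinson and Vaidya [1995]. Jiang [2022] and Dadush, Végh and Zambelli [2022] obtain exact solutions by combining such methods with dimension reduction. We give a short least squares method, related to the second-order perceptron of Cesa-Bianchi, Conconi and Gentile [2005], because we need each step to be at most a rank-one update.

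## 1. The Problem and the Algorithm

We wish to solve

$$\text{Minimize } cx\quad\text{subject to}\quad Ax\ge b,\ x\ge 0, \tag{1}$$

where the data are real, A is m × n, and m ≥ max(n, 2). The rows of A are given as lists of at most z nonzeros. Zero rows can be checked directly, so we assume there are none. We are given κ ≥ 2 bounding the magnitudes of the entries of $B^{-1}[A,-I]$ for every basis matrix B of [A, −I]. Put P = nκ.

Add the upper bounds $x_j\le u$, where $u=1+P\|b\|_\infty$, and write the resulting N = m + 2n constraints as

$$s_i(x):=g_ix-h_i\ge 0,\qquad i=1,\dots,N. \tag{2}$$

The rows $g_i$ form a matrix G consisting of A, I and −I. The last 2n rows are the *box rows*. From now on a *basis* is a set D of n linearly independent rows of G, and $G_D$ is its matrix.

The entries of $GG_D^{-1}$ express all slacks in terms of the slacks in D. Apart from signs, zeros and ones, they are tableau coefficients, so they are bounded by κ. We write $\|v\|_G=\|Gv\|_\infty$. The decomposition in the next fact is standard (Rockafellar [1969]).

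**FACT 1.** (a) For every basis D, $\|v\|_G\le P\|G_Dv\|_\infty$.

(b) Every vector v is a sum of at most n *pieces* $v'$ with two properties. Each nonzero $g_iv'$ has the sign of $g_iv$, and each nonzero $g_iv'$ has magnitude at least $\|v'\|_G/\kappa$.

**PROOF.** Part (a) follows from $Gv=(GG_D^{-1})G_Dv$. For (b), the vectors with the first property form a pointed cone containing v. Hence v is a sum of at most n vectors $v'$ on extreme rays of this cone. Each is annihilated by n − 1 independent rows. These rows and any row i with $g_iv'\ne0$ form a basis D, and $Gv'$ is $g_iv'$ times a column of $GG_D^{-1}$. □

We order points lexicographically by $(cx,x_1,\dots,x_n)$, and write v ≻ 0 if v comes after 0. A basis D is *dual feasible* if every column v of $G_D^{-1}$ satisfies v ≻ 0. In that case, $G_Dv\ge0$ and $v\ne0$ imply v ≻ 0.

The box rows contain a dual feasible basis: take the lower bound on $x_j$ when $c_j\ge0$ and the upper bound otherwise. Consider any solvable system formed from rows of G that include the box rows, with any right hand side. It has a unique *least solution*, and the rows tight there contain a dual feasible basis. This is linear programming duality for the objective $cx+\sum_j\zeta^jx_j$ with small ζ > 0.

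It suffices either to prove (2) infeasible or to find a dual feasible basis E whose vertex $x_E=G_E^{-1}h_E$ satisfies (2). Indeed, by Fact 1(a) every vertex of (1) has all coordinates below u. So (1) and (2) are both feasible or both infeasible. If E contains no upper bound, then $x_E$ and the multipliers $cG_E^{-1}$ are optimal primal and dual solutions of (1). Conversely, if (1) has an optimum, then its least solution is a vertex and must equal $x_E$, so E contains no upper bound. Thus an upper bound in E shows that (1) is unbounded.

The algorithm uses the parameters

$$\varepsilon=\frac1{64P^3},\qquad J=8N^2,\qquad L\ge 8n\ln(8n^2),\qquad L'\ge 8n\ln(8N^{n+1}),$$

where L and L′ are integers within a constant factor of these bounds.

An approximated problem is specified by a basis B, a set R of rows containing the box rows, a scale ρ > 0, and integers $U_i\in[1..J]$. With β = ερ/J, it asks for the least solution of

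$$\ell_i(x):=s_i(x)+\beta U_i\ge0,\qquad i\in R. \tag{3}$$

We apply to it a deterministic procedure CUT, which searches the ellipsoid

$$\mathcal E=\{x:\ \|G_B(x-x_B)\|_2\le 2nP\rho\}.$$

CUT reports "empty", returns a basis contained in R, or gives up. We describe it later and prove in Lemma 6 that it has the following properties.

* **(C1)** If (3) has no solution, CUT reports "empty".
* **(C2)** If some point of $\mathcal E$ has $\ell_i\ge\beta$ for all i ∈ R, CUT does not report "empty".
* **(C3)** Suppose that (3) has its least solution in $\mathcal E$, and that each $\ell_i$ is either 0 or at least β there. Then CUT reports "empty" or returns a basis of rows tight at that solution.

A run *succeeds* if it returns a dual feasible basis E and the point $\hat x$ defined by $\ell_i(\hat x)=0$, i ∈ E, satisfies (3). It is *near* if it succeeds and $\|\hat x-x_B\|_G\le\rho/4$.

**ALGORITHM A.**

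Each row has a weight $w_i$, initially 1. Let w(X) be the weight of a set X of rows, and let W be the total weight. A round consists of the following steps, and rounds are repeated until the algorithm stops.

**STEP 1.** Draw L rows independently, with probabilities proportional to the weights. Scan them in order, followed by the rows of I, and keep each row that is independent of those already kept. This gives an ordered basis B. If all rows of B are drawn rows, go to Step 2.

Otherwise, for j = 1, 2, …, n, compute the set $O_j$ of rows outside the span of the first n − j rows of B. At the first j with $w(O_j)\le jW/(8n)$, double the weights in $O_j$ and end the round. If there is no such j, end the round without a change.

**STEP 2.** Let R consist of the box rows and L′ further rows drawn in the same way. Choose $U_1,\dots,U_N$ independently and uniformly from [1..J]. Put $r_i=s_i(x_B)$ for all i, and let $V=\max(0,\max_{i\in R}(-r_i))$. Let $\rho_1<\dots<\rho_q$ be the distinct positive values of $|r_i|$, i ∈ R, that are at least V. (Opposite box rows cannot both be tight, so q ≥ 1.)

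**STEP 3.** Set lo = 0 and hi = q + 1. While hi − lo > 1, run CUT at scale $\rho_k$, where k = ⌊(lo + hi)/2⌋. If it reports "empty", stop: (2) is infeasible. If the run is near, set hi = k. Otherwise set lo = k. When this search ends there are three cases.

*Case 1.* If lo = 0, set ρ = 0 and $\hat x=x_B$, and let E be the basis returned at scale $\rho_1$.

*Case 2.* If lo > 0 and the run at scale $\rho_{lo}$ succeeded, set $\rho=\rho_{lo}$ and take E and $\hat x$ from that run.

*Case 3.* Otherwise, end the round without a change.

**STEP 4.** Evaluate all N slacks at $\hat x$, and let $X=\{i: s_i(\hat x)<-\varepsilon\rho\}$. Use the first case that applies.

*Case 1.* If ρ = 0 and X is empty, stop and return E.

*Case 2.* If $s_i(\hat x)<-2P\varepsilon\rho$ for some i, double the weights in X, provided that $w(X)\le W/(8n)$.

*Case 3.* Otherwise, set $w_i=0$ for every i with $s_i(\hat x)>2P^2\varepsilon\rho$.

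The idea is as follows. Step 3 locates the optimum of the sample R, with an error that is small compared to its distance from $x_B$. If $\hat x$ violates some constraint badly, then it violates a constraint that determines the answer, and we reweight as Clarkson does. If not, then $\hat x$ is much closer to the true optimum than $x_B$ is. We can then discard every row whose optimal slack is as large as the largest optimal slack in B. Since B is random, these rows are likely to carry a sizable weight.

We begin with two proximity statements. They belong to the family developed by Cook, Gerards, Schrijver and Tardos [1986] and by Dadush, Natura and Végh [2020].

**LEMMA 1.** Let t ≥ 0.

(a) If D and E are dual feasible bases, $g_iv\ge -t$ for i ∈ D, and $g_iv\le t$ for i ∈ E, then $\|v\|_G\le Pt$.

(b) If the constraints $s_i\ge0$, i ∈ R, are solvable and $s_i(x)\ge-t$ for i ∈ R, then they have a solution $x'$ with $\|x'-x\|_G\le Pt$.

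**PROOF.** (a) Suppose that a piece $v'$ of v has $\|v'\|_G>\kappa t$. Then every nonzero $g_iv'$ exceeds t in magnitude. It also has the sign of $g_iv$ and is no larger than $g_iv$ in magnitude. Hence $G_Dv'\ge0$ and $G_Ev'\le0$. This gives both $v'\succ0$ and $-v'\succ0$, which is impossible. So each of the at most n pieces has norm at most κt.

(b) Let x + v be a solution. Shorten each piece of v of norm greater than κt to norm κt, and let $\bar v$ be the new sum. Then $\|\bar v\|_G\le Pt$. Let i ∈ R. If $g_iv\le 0$, or if $g_i$ vanishes on all the pieces that were shortened, then $g_i\bar v\ge g_iv$. Otherwise $g_i\bar v\ge t$. In either case $s_i(x+\bar v)\ge0$. □

**LEMMA 2.** (a) If Step 3 stops the algorithm, then (2) is infeasible.

(b) On entry to Step 4, E is dual feasible, $\rho=|r_i|$ for some i ∈ [1..N], and

$$s_i(\hat x)=-\varepsilon\rho U_i/J\quad(i\in E),\qquad s_i(\hat x)\ge-\varepsilon\rho\quad(i\in R). \tag{4}$$

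If ρ > 0, then also $\|\hat x-x_B\|_G>\rho/4$.

(c) Given B and R, Case 3 of Step 3 has probability at most 1/8.

**PROOF.** (a) Suppose that (2) is feasible. By Lemma 1(b), some $x'$ has $s_i(x')\ge0$ on R and $\|x'-x_B\|_G\le PV\le P\rho_k$. This point lies in $\mathcal E$ and has every $\ell_i\ge\beta$. By (C2), no run reports "empty".

(b) Suppose that the run at scale $\rho_k$ is near and returns E. Then $r_i\ge-(\varepsilon+1/4)\rho_k$ on R and $r_i\le\rho_k/4$ on E. Hence

$$V<\rho_k,\qquad r_i<\rho_k\quad(i\in E). \tag{5}$$

In Case 1 this holds with k = 1. A positive V would equal $\rho_1$, so V = 0. Then $\rho_1$ is the least positive $r_i$ on R, and so $r_i=0$ on E. This proves (4) with ρ = 0. Note that $0=|r_i|$ for any i ∈ B.

In Case 2 the run succeeded but was not near, which gives all the claims.

(c) Fix k and i ∈ R. The least solution of (3) at scale $\rho_k$ with row i deleted, if it exists, does not depend on $U_i$. At most one value of $U_i$ puts $\ell_i$ in [0, β) at that point. With probability at least $1-N^2/J=7/8$, this happens for no pair (i, k). Assume so.

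Whenever (3) is solvable, choose a dual feasible basis tight at its least solution. Deleting a row outside this basis leaves the least solution unchanged. Hence every such row has $\ell_i\ge\beta$ there.

Now suppose that the search ends with k = lo > 0. We claim that R contains a dual feasible basis D with $r_i\le\rho_k$ on D. If k = q, take D among the box rows. If k < q, the run at $\rho_{k+1}$ was near, and by (5) its basis will do.

By (C1), problem (3) at scale $\rho_k$ has a least solution $x_B+v$. For i ∈ D we have $g_iv\ge-\varepsilon\rho_k-r_i\ge-2\rho_k$. On the dual feasible basis tight at $x_B+v$ we have $g_iv\le -r_i\le V\le\rho_k$. Lemma 1(a) gives $\|v\|_G\le2P\rho_k$, so the least solution lies in $\mathcal E$. Its tight rows are exactly a dual feasible basis. By (C3) the run returned this basis and succeeded. □

By (4), a basis returned in Step 4 is dual feasible and has a feasible vertex. Both ways of stopping are therefore correct.

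To count the rounds, we fix a small set of rows that determines the answer. Let τ be the least nonnegative number for which the system $s_i(x)\ge-\tau$, i ∈ [1..N], is solvable. Let $x^*$ be the least solution of this system. Let $B^*$ be a dual feasible basis with $s_i(x^*)=-\tau$ on $B^*$. If τ = 0, put $Z=B^*$.

If τ > 0, duality gives y ≥ 0 with at most n + 1 nonzeros such that $\sum y_i=1$ and $\sum y_is_i(x)=-\tau$ for all x. In this case let Z be the union of $B^*$ and the support of y.

In both cases n ≤ |Z| ≤ 3n, and $s_i(x^*)=-\tau$ on Z. Moreover, if t ≥ 0 and some point has $s_i\ge-t$ on Z, then τ ≤ t.

**LEMMA 3.** In Case 2 of Step 4, X meets Z. In Case 3 of Step 4, no row of Z has its weight set to zero, while every row i with $s_i(x^*)\ge\max_{j\in B}s_j(x^*)$ does.

**PROOF.** We first show that for t ≥ 0,

$$s_i(\hat x)\ge-t\ \text{ for all } i\in Z\quad\Longrightarrow\quad \tau\le t\ \text{ and }\ \|x^*-\hat x\|_G\le Pt. \tag{6}$$

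The bound on τ was noted above. Put $v=x^*-\hat x$. For i ∈ E, (4) gives $g_iv\ge s_i(x^*)\ge-t$. For $i\in B^*$ we have $g_iv=-\tau-s_i(\hat x)\le t$. So (6) follows from Lemma 1(a).

If X misses Z, then (6) applies with t = ερ. It gives $s_i(\hat x)\ge-\tau-P\varepsilon\rho\ge-2P\varepsilon\rho$ for every row, so Case 2 does not occur.

In Case 3 we have ρ > 0, and (6) applies with t = 2Pερ. Thus

$$\|x^*-\hat x\|_G\le\sigma,\qquad\text{where }\sigma=2P^2\varepsilon\rho=\rho/(32P).$$

A row with $s_i(\hat x)>\sigma$ has $s_i(x^*)>0$ and is not in Z.

By Lemma 2(b) and Fact 1(a), some j ∈ B has $|s_j(\hat x)|=|g_j(\hat x-x_B)|>\rho/(4P)=8\sigma$. Since $s_j(\hat x)\ge-2P\varepsilon\rho\ge-\sigma$, it follows that $s_j(\hat x)>8\sigma$. Every row with $s_i(x^*)\ge s_j(x^*)$ therefore has $s_i(\hat x)>6\sigma$, and its weight is set to zero. □

**LEMMA 4.** The expected number of rounds is $O(n\log^2m)$. So is the expected number of sets $O_j$ computed in Step 1.

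**PROOF.** By Lemma 3 the weights in Z stay positive. Define

$$\Phi=\sum_{i\in Z}\ln(W/w_i).$$

This is nonnegative and is initially at most 3n ln N.

Suppose that we double a set of weight at most jW/(8n) containing at least j rows of Z. Then Φ changes by at most 3j/8 − j ln 2 ≤ −j/4. This covers the doubling in Step 4, with j = 1. It also covers Step 1, since at least j rows of $B^*$ lie outside any subspace of dimension n − j. Setting weights outside Z to zero does not increase Φ. So Φ never increases.

Fix the history before a round. We bound the probabilities of four bad events.

*(i) Step 1 ends the round without a change.* Call a subspace of codimension j ≥ 1 *light* if the rows outside it weigh at most jW/(8n). Let $Y_t$ be the codimension of the span of the first t draws, except that $Y_t=0$ if the span of some shorter initial segment of the draws is light.

A draw leaves a subspace of codimension j that is not light with probability at least j/(8n). Hence $\mathbb E Y_{t+1}\le(1-\frac1{8n})\mathbb E Y_t$, and $\mathbb E Y_L\le ne^{-L/(8n)}\le 1/(8n)$. In event (i), Step 1 has tested the span of every initial segment and found none light, so $Y_L\ge1$. Its probability is therefore at most 1/(8n).

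*(ii) Step 3 ends in Case 3.* By Lemma 2(c), this has probability at most 1/8.

*(iii) Step 4 is reached with w(X) > W/(8n).* Fix B and U, which are independent of R. By Lemma 2(b), the pair (E, ρ) determines $\hat x$ and X, and there are at most $N^{n+1}$ such pairs. By (4), R misses the set X that occurs. A fixed set of weight greater than W/(8n) is missed with probability at most $e^{-L'/(8n)}$. The union bound gives at most 1/8.

*(iv) Step 1 draws a high row.* Here row j is *high* if the rows i with $s_i(x^*)\ge s_j(x^*)$ weigh less than W/(8L). Considering a high row of least slack shows that the high rows together weigh less than W/(8L). So this event has probability at most 1/8.

With probability at least 1/2 none of the four events occurs. The round then stops the algorithm, performs a doubling, or reaches Case 3 of Step 4. In the last case no row of B is high, so Lemma 3 shows that W falls by at least W/(8L). Then Φ falls by at least n/(8L). A doubling lowers Φ by at least 1/4, which is more. There can thus be at most 24L ln N + 1 rounds without a bad event, and the first claim follows.

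A round that doubles $O_j$ computes j sets and lowers Φ by at least j/4. Such rounds compute O(n log N) sets in all. Event (i) costs n sets and has probability at most 1/(8n) per round. □

It remains to describe CUT. It maintains a set F of independent *fixed* rows, initially empty. It also maintains a point x in the flat where $\ell_i=0$ for i ∈ F. Let $\mathcal L$ be the direction space of this flat.

The work is divided into phases. Each phase has a center $x_0$ and a positive definite matrix $Q_0$. In the first phase $x=x_0=x_B$ and $Q_0=G_B^{\mathsf T}G_B/(2nP\rho)^2$. Writing $|v|_Q^2=v^{\mathsf T}Qv$, we then have $\mathcal E=\{y:|y-x_0|_{Q_0}\le1\}$.

During a phase we create affine functions $f_j$, called *cuts*, whose gradients are row vectors $a_j$. Each cut is either *active* or *frozen*. The point x is always the minimizer on the flat of

$$\psi(y)=|y-x_0|_{Q_0}^2+\sum_{j\text{ active}}(1-f_j(y))^2+\sum_{j\text{ frozen}}\big(2\lambda_j(1-f_j(y))-\lambda_j^2\big)+\pi(y).$$

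Here π is an affine function, zero at the start of a phase. For an active cut, put $\lambda_j=1-f_j(x)$. To *freeze* a cut is to keep this value of $\lambda_j$ for the rest of the phase. Freezing replaces a square in ψ by its tangent at x, so it changes neither x nor ψ(x).

Let $Q=Q_0+\sum_{j\text{ active}}a_j^{\mathsf T}a_j$. Let $H=Y(Y^{\mathsf T}QY)^{-1}Y^{\mathsf T}$, where the columns of Y are a basis of $\mathcal L$. The *width* of a row vector g is

$$\|g\|_H=(gHg^{\mathsf T})^{1/2}=\max\{gv:\ v\in\mathcal L,\ |v|_Q\le1\}.$$

A row of R is *free* if its width is positive, that is, if it is not constant on the flat.

Put δ = 1/100. There are three kinds of *move*.

* To *cut in direction g*, where $\|g\|_H>0$, put $a=\delta g/\|g\|_H$ and add the active cut $f(y)=\delta+a(y-x)$.
* To *slide along* a free row i with $|\ell_i(x)|>\delta\|g_i\|_H$, add $2\nu\ell_i$ to π, where $\nu=\delta\,\mathrm{sign}(\ell_i(x))/\|g_i\|_H$.
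* To *fix* a free row i with $|\ell_i(x)|\le\delta\|g_i\|_H$, add it to F.

After each move we update x and then freeze every active cut with $\lambda_j<1/2$.

Let T be the least integer T ≥ 100 with $(1+\delta^2)^{T/2}\ge(2T^2)^n$. Then T = O(n log 2n). A phase ends after its T-th cut and the ensuing freezes. The next phase starts with $x_0=x$, $Q_0=Q/T^2$ and no cuts. Finally, put

$$\Lambda=2nP^2J/\varepsilon,\qquad K=2T^5\Lambda^2,$$

so that log K = O(log(mκ)).

**PROCEDURE CUT.** While |F| < n, apply the first of the following rules that is applicable.

(a) If a free row has $\ell_i(x)+T\|g_i\|_H<\beta$, slide along it until it can be fixed, and fix it.

(b) If a free row has $\ell_i(x)\le\|g_i\|_H$, cut in direction $g_i$.

(c) Cut in direction −g, where g is the first of $c,e_1,\dots,e_n$ that has positive width. Here $e_j$ is the j-th row of I.

When |F| = n, return F. Give up if the number of moves exceeds $401T(2\log_2K+1)+n$. There is one exception. If rule (a) becomes applicable, or the limit is exceeded, before rule (c) has ever been used, then report "empty".

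Call a point $x^\circ\in\mathcal E$ *compatible* with an initial part of a run if it satisfies two conditions. Every cut made so far has $f_j(x^\circ)\ge0$. Every row slid along or fixed so far has $\ell_i(x^\circ)=0$.

**LEMMA 5.** As long as $x^\circ$ is compatible with the run, $|x^\circ-x|_Q\le T$. Moreover, each phase has at most T/2 frozen cuts and at most 400T slides.

**PROOF.** On the flat, $\psi(y)=\psi(x)+|y-x|_Q^2$. Minimizing after a move gives the following changes, where H and Q are taken before the move.

| Move | Change in x | Increase in ψ(x) |
|---|---|---|
| cut | $\frac{1-\delta}{1+\delta^2}Ha^{\mathsf T}$ | $\frac{(1-\delta)^2}{1+\delta^2}\ge1-3\delta$ |
| slide | $-\nu Hg_i^{\mathsf T}$ | $2\nu\ell_i(x)-\delta^2\ge\delta^2$ |
| fix | $-\ell_i(x)Hg_i^{\mathsf T}/(g_iHg_i^{\mathsf T})$ | $\ge0$ |

Each change in x has Q-length at most δ. Since $Q\succeq a_j^{\mathsf T}a_j$, each active $\lambda_j$ changes by at most δ. A new cut has $\lambda=(1-\delta)/(1+\delta^2)>1/2$. Hence, after the freezes, active cuts have $\lambda_j\ge1/2$ and frozen cuts have $0<\lambda_j<1/2$.

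Consider a phase that begins with $|x^\circ-x_0|_{Q_0}\le1$, as the first one does. Suppose that it has made t ≤ T cuts and p slides. Let $\tilde\psi$ be ψ with every active square also replaced by its tangent at x. This function is still minimized on the flat at x, and its quadratic part is $Q_0$. Therefore

$$\tilde\psi(x^\circ)=\psi(x)+|x^\circ-x|_{Q_0}^2\ge(1-3\delta)t+\delta^2p+|x^\circ-x|^2_{Q_0}.$$

On the other hand, $\pi(x^\circ)=0$, and so

$$\tilde\psi(x^\circ)\le1+\sum_j\big[1-(1-\lambda_j)^2-2\lambda_jf_j(x^\circ)\big],$$

where the sum is over all t cuts. Combining the two bounds gives

$$|x^\circ-x|_{Q_0}^2+\delta^2p+\sum_j(1-\lambda_j)^2+\sum_j2\lambda_jf_j(x^\circ)\le1+3\delta t\le T/25. \tag{7}$$

All terms on the left are nonnegative. Thus p ≤ 400T. Each frozen cut contributes more than 1/4 to the first sum, so there are at most 4T/25 of them.

For an active cut, $a_j(x^\circ-x)=f_j(x^\circ)-(1-\lambda_j)$ and $2\lambda_j\ge1$. So (7) gives

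$$|x^\circ-x|_Q^2\le|x^\circ-x|_{Q_0}^2+2\sum_{j\text{ active}}\big[(1-\lambda_j)^2+f_j(x^\circ)^2\big]\le\frac{2T}{25}+2\Big(\frac T{25}\Big)^2\le T^2.$$

In particular, the next phase also begins with $|x^\circ-x_0|_{Q_0}\le1$. The lemma follows by induction. □

**LEMMA 6.** CUT has properties (C1), (C2) and (C3).

**PROOF.** At the first use of rule (c), F is empty and every row is free. Since rule (b) does not apply, x solves (3). So if (3) has no solution, rule (c) is never used and CUT reports "empty". This is (C1).

We treat the other two properties together. For (C2), let $x^\circ$ be the given point, and consider only the part of the run before the first use of rule (c). For (C3), let $x^\circ$ be the least solution of (3), and consider the whole run.

*Compatibility.* We show by induction that $x^\circ$ remains compatible. If rule (a) applies to row i, Lemma 5 gives

$$\ell_i(x^\circ)\le\ell_i(x)+T\|g_i\|_H<\beta.$$

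This is impossible in the setting of (C2), and it forces $\ell_i(x^\circ)=0$ in the setting of (C3).

In rule (b), $g_i(x^\circ-x)\ge-\ell_i(x)\ge-\|g_i\|_H$. So the new cut is nonnegative at $x^\circ$.

In rule (c), the point x satisfies the free rows. It also satisfies the other rows of R, since they take the same values at x as at $x^\circ$. The objectives preceding g are constant on the flat, so $x^\circ$ minimizes g over the solutions of (3) in the flat. Hence $-g(x^\circ-x)\ge0$, and again the cut is nonnegative at $x^\circ$.

It now suffices to show that the limit on moves is not exceeded. For (C2), the run must then reach rule (c). For (C3), unless it reports "empty", it must end with n independent rows tight at $x^\circ$.

The procedure is unaffected by a linear change of coordinates or by a common rescaling of β and the $\ell_i$. So assume that the first $Q_0$ is the identity and that β = 1. The gradient of $\ell_i$ then has Euclidean norm $2nP\rho\|g_iG_B^{-1}\|_2/\beta\le\Lambda$, where the left side is written in the original units.

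*An upper bound on Q.* In rule (b), rule (a) does not apply, so $\|g_i\|_H\ge1/(T+1)$. Thus $\|a\|_2\le\delta(T+1)\Lambda$.

In rule (c), neither (a) nor (b) applies, so each free row has $\ell_i(x)\ge1/(T+1)$. The ball in the flat with center x and radius 1/((T + 1)Λ) therefore satisfies (3). Let γ be the Euclidean norm of g restricted to $\mathcal L$. By Lemma 5 and the minimality of $x^\circ$,

$$T\|g\|_H\ge g(x-x^\circ)\ge\frac{\gamma}{(T+1)\Lambda}.$$

In both rules, then, a has norm at most $T^2\Lambda$ on $\mathcal L$. This remains true as $\mathcal L$ shrinks. So the cuts of one phase add at most $T^5\Lambda^2=K/2$ to the largest eigenvalue of Q on $\mathcal L$. Since Q is divided by $T^2$ between phases, this eigenvalue never exceeds K.

*Growth of the determinant.* We take determinants on $\mathcal L$ with respect to an orthonormal basis. Consider a completed phase in which k rows are fixed. At each moment of this phase, let Q′ be $Q_0$ plus the terms $a_j^{\mathsf T}a_j$ of those cuts made so far that are still active when the phase ends. Then Q′ ⪯ Q throughout, with equality at the start and at the end.

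By Lemma 5, at least T/2 cuts enter Q′. Each has width δ with respect to Q when it is made, and hence width at least δ with respect to Q′. So each multiplies det Q′ by at least 1 + δ². By the interlacing of eigenvalues, fixing a row divides det Q′ by at most K. The rescaling at the end divides the determinant by at most $T^{2n}$. By the choice of T, the whole phase multiplies det Q by at least $2^nK^{-k}$.

The determinant starts at 1, and at most n rows are ever fixed. After p completed phases, therefore, $2^{np}K^{-n}\le K^n$, so $p\le2\log_2K$. Each phase has at most T cuts and 400T slides. With at most n fixings, the total is within the limit. □

We use two known results on matrix computations. First, an n × n matrix can be inverted in $O(n^{2.38})$ operations, and the first maximal independent set of rows of an L × n matrix, L ≥ n, can be found in $O(Ln^{1.38})$ operations (Ibarra, Moran and Hui [1982]). Second, a $k\times\lceil k^{0.53}\rceil$ matrix can be multiplied by a $\lceil k^{0.53}\rceil\times k$ matrix in $O(k^{2.06})$ operations (Le Gall and Urrutia [2018]).

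Recall that $M=\min(m,n^2)$ and $S=\min(n^{1.53}+zM,M^{1.53})$. Note that $|R|\le\min(N,L'+2n)=\tilde O(M)$.

**LEMMA 7.** A run of CUT, including the tests for success and nearness, can be carried out in $\tilde O(mz+nS\log\kappa)$ operations.

**PROOF.** There are $\tilde O(n\log\kappa)$ moves, and no more freezes than moves. Each move or freeze concerns a vector g that is either c or a row of R. Let $d=Hg^{\mathsf T}$. Then x changes by a multiple of d, and H changes by a multiple of $dd^{\mathsf T}$. For cuts and freezes this is the Sherman–Morrison formula. Fixing subtracts $dd^{\mathsf T}/(gd)$, and sliding leaves H unchanged.

Let $\hat G$ consist of c and the rows of R. From $\hat Gd$ we can update all the values $\ell_i(x)$, the squared widths and the active $\lambda_j$ in O(|R| + T) operations. The same time suffices to choose the next move. The point x itself is not needed. So it remains to supply $\hat Gd$.

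For this we delay updates, as in Sankowski [2004]. Store a k × k matrix as an explicit matrix plus a list of at most $\lceil k^{0.53}\rceil$ rank-one terms, together with a common scalar factor for the rescalings. When the list is full, add it to the explicit matrix by one rectangular product. An update then costs $O(k^{1.53})$ amortized operations. Multiplying the stored matrix by a vector with z nonzeros costs $O(kz+k^{1.53})$.

There are two ways to use this. The first is to store H, with k = n, and to maintain $Hc^{\mathsf T}$ separately at a cost of O(n) per update. Then $\hat Gd$ costs $O(n^{1.53}+z|R|)$. The initial matrix and widths cost $O(n^{2.38}+z^2|R|)$.

The second is to store $\hat GH\hat G^{\mathsf T}$, with k = |R| + 1. Then $\hat Gd$ is one of its columns and costs $O(k^{1.53})$. The initial matrix is obtained from the zero matrix by n rank-one updates, using the columns of $\hat GG_B^{-1}$. This costs $O(k^2+kn^{1.38}+nk^{1.53})$, which is $\tilde O(nk^{1.53})$ because $n\le k=\tilde O(n^2)$.

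In either case the initialization is within the bound for $\tilde O(n)$ updates. Choosing the cheaper way gives $\tilde O(nS\log\kappa)$. The final tests need one inversion and a constant number of products of G with a vector, costing $O(n^{2.38}+mz)$. □

**THEOREM 1.** Let A be a real m × n matrix with m ≥ max(n, 2) and at most z nonzeros in each row. Let κ ≥ 2 be a given bound on the magnitudes of its tableau coefficients, and let b and c be arbitrary real vectors. Algorithm A finds optimal primal and dual solutions of (1), or correctly reports that (1) is infeasible or unbounded. With $M=\min(m,n^2)$, the expected number of operations (arithmetic operations, comparisons, square roots and random draws) is

$$\tilde O\Big(mnz+n^2\min\big(n^{1.53}+zM,\ M^{1.53}\big)\log\kappa\Big).$$

In particular, it is both $\tilde O(mn^2+n^5\log\kappa)$ and $\tilde O(m^{1.53}n^2\log\kappa)$. If A is integral and nonzero, one may take $\kappa=(2nA_{max})^n$.

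**PROOF.** Correctness follows from Lemmas 2 and 6 and the reduction of (1) to (2).

By Lemma 4 the expected number of rounds is $O(n\log^2m)$. Each makes O(log m) runs of CUT, for an expected $O(n\log^3m)$ runs in all. By Lemma 7 these cost $\tilde O(mnz+n^2S\log\kappa)$.

In one round, the sampling, the sorting, the construction and inversion of B, and Step 4 cost $\tilde O(mz+n^{2.38})$. This is within the bound for one run of CUT, since $S\ge n^{1.53}$.

The set $O_j$ consists of the rows that fail to annihilate at least one of the last j columns of $G_B^{-1}$. Each successive set therefore costs one product of G with a vector. By Lemma 4, the expected total for these sets is $\tilde O(mnz)$.

The first special bound follows from z ≤ n and M ≤ n². The second follows from z ≤ n and M ≤ m. For integral A, Cramer's rule bounds each tableau coefficient by the largest magnitude of a subdeterminant of A, which is at most $n!\,A_{max}^n$. □

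## Conclusions

In Orlin's algorithm the number of approximated problems is quadratic in the number of constraints. We have shown that, with random sampling and exact costs in each problem, it can be made nearly linear in the number of variables and polylogarithmic in the number of constraints. The full matrix is scanned an expected $\tilde O(n)$ times, regardless of b, c and κ.

Three questions remain. The first is whether the same bounds can be reached deterministically and with control of the bit lengths. The second is whether the term $n^5\log\kappa$ for dense rows can be lowered to the $n^4\log\kappa$ obtained for sparse rows. The difference comes entirely from evaluating the sampled rows after each move. The third is whether an exact solution for arbitrary b and c can be found in about the time of a single approximate solve.
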